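# A variable fixing construction of convex exact penalty functions for ℓ₁-regularized smooth convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Porcelli and Rinaldi derived iterative shrinkage for ℓ₁-regularized least-squares as a two-block Gauss-Seidel method on a convex exact penalty function. Minimizing out one block leaves a reduced penalty function. It is convex and differentiable, has the original minimizers, and lies strictly below the objective elsewhere. Both convexity properties rely on the loss being quadratic.

In this paper we determine what survives for convex $C^2$ losses with Lipschitz gradient, accessed deterministically through an oracle. The two-block function does not survive: no finite number of derivative evaluations can produce its subproblem, even in one dimension. The reduced function does. We construct one that has a Lipschitz gradient and is evaluated with one gradient and at most $s+5$ values of the loss, where $s$ is the number of variables left free by a variable fixing test. Its penalty parameter grows polynomially with the dimension. Among procedures whose oracle calls stay within bounded distance of the current point, this count is optimal in the worst case, up to an additive constant.

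**Keywords** Exact Penalty Function, Variable Fixing, Forward-Backward Envelope, Oracle Complexity, ℓ₁-regularization.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+\lambda\|x\|_1, \tag{1}$$

where $\lambda>0$ and $f$ belongs to the class $\mathcal F_L$ of convex $C^2$ functions with $\nabla^2f\preceq LI$. We write $g=\nabla f$.

For $f(x)=\frac12\|Ax-b\|_2^2$, Porcelli and Rinaldi [12] split the variables and form a penalty function of Fletcher's type [6],

$$\Psi(x,z)=f(x)+g(x)^T(z-x)+\frac c2\|z-x\|_2^2+\lambda\|z\|_1. \tag{2}$$

They show that it is jointly convex and exact when $c>\|A\|_2^2$. Alternating minimization of (2) is the Iterative Shrinkage-Thresholding (IST) algorithm [4]. They make its iterations cheaper by fixing variables to zero, with thresholds given by an identification function [5].

The reduced function $\min_z\Psi(x,z)$ is now known as the *forward-backward envelope* [11, 14]. For $c>L$ it is differentiable and exact for every $f\in\mathcal F_L$, but in general it is not convex. The global convexity results in [7, 11] are for quadratic losses, and the results for other losses in [16] are local. Convexity can be recovered by passing to the Moreau envelope of $F$, or by a proximal change of variables [15, Example 4.21]. In both cases each evaluation requires the exact solution of a nonlinear problem.

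Known obstructions are of two kinds. For the particular formula (2), $\Psi(x,z)-F(z)$ is a Bregman distance, and joint convexity of such distances is very restrictive [1]. Oracle lower bounds are known for smoothing nonconvex Lipschitz functions [8, 9, 10]. Neither excludes a different convex exact penalty function for Problem (1).

Our purpose is to decide whether such a function exists and what it costs. We prove three results about deterministic procedures.

1. No jointly convex two-block penalty function (Definition 1) has a subproblem in $z$ that can be built from finitely many derivative evaluations. This holds even for $n=1$ and nearly quadratic losses (Theorem 1).
2. Nevertheless, every $f\in\mathcal F_L$ has a convex reduced penalty function (Definition 2) with Lipschitz gradient, computed from one gradient and at most $s+5$ values of $f$. Here $s$ counts the variables that are not fixed. Near a solution $x^\star$, it is at most the number of indices with $|g_i(x^\star)|=\lambda$ (Theorem 2).
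3. A procedure that is local (Definition 3) and computes a reduced penalty function needs $s-2$ oracle calls in the worst case, even at nearly optimal points with only two nonzero components (Theorem 3).

The second result is the main one. It uses neither strong convexity nor bounds on third derivatives. To our knowledge, no convex differentiable exact penalty function with a finite evaluation cost was known for this class. In our construction the gradient only decides where $f$ is evaluated. The value itself is built from finite differences, whose negative coefficients are offset by small positive weights. A similar offset makes Lax-Friedrichs schemes monotone [3].

Section 2 gives the model and the impossibility result. Section 3 contains the construction, and Section 4 shows that its variable fixing rule is essentially optimal. Section 5 lists the limitations.

## 2 Problem formulation

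A *call of order* $r\ge1$ returns the value of $f$ and its derivatives up to order $r$ at one point. A *scheme* is a deterministic procedure that knows $n,L,\lambda$, receives a point $x$, makes finitely many adaptively chosen calls, and stops. All other computation is free.

We isolate the properties that (2) has in the least-squares case.

**Definition 1.** *A two-block penalty function for Problem (1) is a function $\Psi(x,z)=\Phi(x,z)+\lambda\|z\|_1$, where $\Phi$ is convex and differentiable and $\Phi(x,z)\ge f(z)$, with equality if and only if $x=z$.*

Since $z=x$ minimizes $\Phi(x,z)-f(z)$, we have

$$\nabla_z\Phi(x,x)=g(x). \tag{3}$$

**Definition 2.** *A reduced penalty function for Problem (1) is a convex function $P:\mathbb R^n\to\mathbb R$ such that $P(x)=F(x)$ if $x$ is a solution, and $\inf F<P(x)<F(x)$ otherwise.*

**Proposition 1.** *Let $\Psi$ be a two-block penalty function whose minimum in $z$ is always attained. Then $P(x)=\min_z\Psi(x,z)$ is a reduced penalty function.*

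*Proof.* The function $P$ is convex and $\inf F\le P(x)\le\Psi(x,x)=F(x)$. If $P(x)=F(x)$, then $z=x$ is a minimizer, and $x$ is a solution by (3). If $P(x)=\inf F$, a minimizer $z$ satisfies $\Psi(x,z)=F(z)=\inf F$, so $x=z$ is a solution. □

### 2.1 Two-block penalty functions cannot be computed

To perform a Gauss-Seidel step without further access to $f$, a scheme must return the whole function $\Phi(x,\cdot)$. Fix $0\le\mu<L$. Suppose that $n=1$ and that a scheme does this for all $C^\infty$ losses with $\mu<f''<L$, which we call *admissible*. We may assume $r\ge2$.

Fix an admissible $f_0$, a point $x_0$ and an open interval $I\ni x_0$. Given a jet $(x,f(x),\dots,f^{(r)}(x))$ with $x\in I$, run the scheme at $x$. Answer calls at $x$ by this jet, and calls outside $I$ by $f_0$. We say that the jet is *good* if the scheme stops without making a call in $I\setminus\{x\}$.

**Proposition 2.** *The good jets are not dense in any neighborhood of the jet of $f_0$ at $x_0$.*

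*Proof.* Suppose they are. Then, near $X_0=(x_0,f_0(x_0),f_0'(x_0))$, a dense set $\mathcal D$ of triples $X=(x,u,p)$ extends to good jets with second derivative in $(\mu,L)$. Choose one extension for each $X\in\mathcal D$. Let $G_d(X)$ be the value at $x+d$ of the function returned by the scheme.

Write $X\prec Y$ if $X$ has the smaller abscissa and some smooth function with $\mu<f''<L$ has the first-order jets $X$ and $Y$. This relation is open, since small changes of the jets are absorbed by adding a small cubic between the two abscissas.

Every finite chain in $\mathcal D$ near $X_0$ is realized, with the chosen extensions, by one admissible loss equal to $f_0$ outside $I$. To see this, extend the chain by the jets of $f_0$ at two fixed points of $I$ on either side of $x_0$. Between consecutive abscissas, the triples prescribe two moments of $f''$. Modify $f''$ on very short end intervals to obtain smooth junctions with the required derivatives. Then restore the moments by a uniformly small correction in the middle.

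Since $x\mapsto\Phi(x,x+d)$ is convex, the difference quotients of $G_d$ with respect to $x$ are nondecreasing along chains. Choose $X_1\prec X_2\prec X_0\prec X_3\prec X_4$ with $X_1,\dots,X_4\in\mathcal D$. Let $\mathcal V$ be a small open box around $X_0$ whose points satisfy $X_2\prec X\prec X_3$. For each $d$, the quotients of pairs $X\prec Y$ in $\mathcal D\cap\mathcal V$ are then bounded.

Every $X\in\mathcal V$ has a successor $Y\in\mathcal D\cap\mathcal V$ with arbitrarily close abscissa, and $Y$ is also a successor of all triples near $X$. Hence the oscillation of $G_d$ at $X$ is zero. So $G_d$ extends continuously to $\mathcal V$, and the inequalities along chains persist.

For $a\in(\mu,L)$, put $\varphi_a^t(x,u,p)=(x+t,\,u+pt+at^2/2,\,p+at)$. For $a,b\in(\mu,L)$ and small $t>0$ we have $\varphi_b^{-t}X\prec X\prec\varphi_a^tX$, so

$$G_d\circ\varphi_a^t+G_d\circ\varphi_b^{-t}-2G_d\ge0 .$$

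Dividing by $t$ and letting $t\downarrow0$ gives $(a-b)\,\partial_pG_d\ge0$ in the sense of distributions. Exchanging $a$ and $b$ shows that $G_d$ does not depend on $p$.

Convexity and (3) give $G_d(X)-G_0(X)\ge pd$ on $\mathcal D$, hence on $\mathcal V$. The left side is independent of $p$. Thus, for $X\in\mathcal D\cap\mathcal V$, the function $d\mapsto G_d(X)$ has a whole interval of subgradients at $0$. This contradicts the differentiability of $\Phi$. □

**Theorem 1.** *Let $n,r\ge1$ and $0\le\mu<L$. There is no scheme with calls of order $r$ that, for every $C^\infty$ loss with $\mu I\prec\nabla^2f\prec LI$ and every $x$, returns the section $\Phi_f(x,\cdot)$ of a two-block penalty function. The number of calls may depend on $f$ and $x$.*

*Proof.* Using losses $f(x_1)+\frac{\mu+L}4\sum_{i>1}x_i^2$ and restricting $\Phi_f$ to the first axis, we reduce to $n=1$. Start from $f_0(x)=\frac{\mu+L}4x^2$, $x_0=0$ and $I_0=(-1,1)$.

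Given $(f_k,x_k,I_k)$, Proposition 2 provides a jet, arbitrarily close to that of $f_k$ at $x_k$, with a closed neighborhood $\mathcal N_k$ containing no good jet. Realize it at a point $x_{k+1}\in I_k$ by a loss $f_{k+1}$, where $f_{k+1}-f_k$ is supported in $I_k$ and has $C^{k+r}$ norm as small as we wish. Choose an interval $I_{k+1}\ni x_{k+1}$ of length at most $2^{-k}$ whose closure lies in $I_k$.

If the changes are small enough, $(f_k,x_k)$ converges to a pair $(f,x)$ such that $f$ is admissible and its jet at $x$ lies in every $\mathcal N_k$. Since $f=f_k$ outside $I_k$, the run at $x$ makes a call in $I_k\setminus\{x\}$ for every $k$. It therefore makes infinitely many calls, a contradiction. □

## 3 Construction of a reduced penalty function

Let $c=Kn^{14}L$, where $K$ is a sufficiently large absolute constant. Let $\Delta(x)=\|z-x\|_\infty$, where $z$ minimizes (2), so that $\Delta(x)$ is the length of the IST step. We define the set of *free* variables as

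$$S(x)=\{i:\ |g_i(x)|\ge\lambda-Kn^2c\,\Delta(x)\}. \tag{4}$$

Dividing $F$ by $c$, we assume in the construction and in the proofs that $c=1$ and $L=1/(Kn^{14})$. In this section $C$ and $O(\cdot)$ denote absolute constants that do not depend on $K$.

We shall use a smooth maximum. Fix a convex $C^\infty$ function $\varrho$ with $\varrho(t)=\max\{t,0\}$ for $|t|\ge1$, and put

$$a\vee_wb=b+w\,\varrho\big((a-b)/w\big).$$

This is convex and nondecreasing in $(a,b)$. It lies between $\max\{a,b\}$ and $\max\{a,b\}+w$, and it equals $\max\{a,b\}$ when $|a-b|\ge w$.

### 3.1 Basic scheme

We add an ℓ₁ penalty on the splitting constraint $x=z$. For $\eta\ge0$, let

$$E_\eta(x)=\min_d\Big\{f(x)+g(x)^Td+\lambda\|x+d\|_1+\eta\|d\|_1+\tfrac12\|d\|_2^2\Big\}-\tfrac12\eta^2, \tag{5}$$

and let $d^\eta$ be the minimizer. The problem is separable and strongly convex with modulus one. Hence $d^\eta$ is continuous in $(x,\eta)$, and $|d_i^\eta|$ is nonincreasing and 1-Lipschitz in $\eta$.

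Since $\partial_\eta E_\eta=\|d^\eta\|_1-\eta$, the function $\eta\mapsto E_\eta(x)$ is maximized at the unique root $\rho=\rho(x)$ of $\rho=\|d^\rho\|_1$. This root is continuous in $x$, and

$$E_\eta(x)\le E_\rho(x)-\tfrac12(\eta-\rho)^2,\qquad \tfrac12\Delta(x)\le\rho(x)\le n\Delta(x). \tag{6}$$

In particular, $\rho$ vanishes exactly at the solutions.

We shall approximate $E_\eta$ on $\{\rho<3\eta\}$ by a locally convex function. We then take a smooth maximum over a geometric grid of values of $\eta$. By (6), only two of these values matter at any point.

### 3.2 A variable-fixing approximation at one scale

By scaling, it suffices to treat $\eta=1$. Let $x\in\Omega=\{\rho<3\}$ and write $g_i=g_i(x)$. Then $|d_i^1|\le5$. By optimality in (5), the function $\zeta\mapsto g_i\zeta+\lambda|\zeta|$ has a subgradient of modulus at most 6 at $x_i+d_i^1$. Therefore

$$|g_i|\le\lambda+6,\qquad\text{and}\qquad |g_i+\lambda\operatorname{sign}x_i|\le6\ \text{ if }|x_i|>5. \tag{7}$$

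**The scalar subproblem.** Let

$$m_0(\xi,p)=\min_\zeta\big\{p\zeta+\lambda|\zeta|+|\zeta-\xi|+\tfrac12(\zeta-\xi)^2\big\}.$$

This function is convex in $\xi$ and concave in $p$, and

$$E_1(x)+\tfrac12=f(x)-g^Tx+\sum_im_0(x_i,g_i). \tag{8}$$

Put $\operatorname{sh}(p)=\operatorname{sign}(p)(|p|-1)_+$. The minimizer $Z=\partial_pm_0$ is the median of $\xi-\operatorname{sh}(p+\lambda)$, $0$ and $\xi-\operatorname{sh}(p-\lambda)$. Thus $Z$ and $Z-\xi$ are 1-Lipschitz in each variable. Almost everywhere, $|\partial_\xi m_0|\le1+|Z-\xi|$ and $\partial_\xi Z=1-\mathbf 1_N$, where $N=\{Z=0\}$. For $\xi\ne0$, the set $N$ is given by $|p-\xi-\operatorname{sign}\xi|\le\lambda$.

Let $m$ be the convolution of $m_0$, in each variable, with a fixed smooth even density rescaled to have support in $[-\tau,\tau]$, where $\tau\le1/4$. At points $(x_i,p)$ with $|p-g_i|\le1/2$, the preceding facts give

$$\begin{gathered}|m-m_0|\le C\tau,\qquad |m_p-x_i|\le6,\qquad |m_\xi|\le7,\\ 0\le m_{\xi\xi}\le C/\tau,\qquad 0\le m_{\xi p}\le1,\qquad -1\le m_{pp}\le0,\qquad |m_{ppp}|\le C/\tau,\\ |m_{\xi\xi p}|+|m_{\xi pp}|\le C\bar\lambda\tau^{-2}\,\mathbf 1_{\{|x_i|\le6\}},\qquad \bar\lambda=\min\{1,\lambda\}.\end{gathered} \tag{9}$$

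The last line holds because $1-m_{\xi p}$ is the mollified indicator of $N$, whose sections have length $2\lambda$.

If $|g_i|\le\lambda-9$, then $|x_i|\le5$ by (7), and the convolution only involves points of $N$. There $m_0=|\xi|+\xi^2/2$. Hence

$$m_p=0\ \text{ near these points whenever }|g_i|\le\lambda-9. \tag{10}$$

**The evaluation points.** We are given steps $h_1,\dots,h_n\in[1/2,2]$. Let $M\ge1$ be an absolute constant, chosen below, and let $\Lambda=10^6Mn$. We call a step $h$ *fine* if $\lambda>\Lambda h$, and *coarse* otherwise.

Fix a smooth odd nondecreasing function $\omega$ with $\omega=0$ on $[-20,20]$ and $\omega(t)=t$ for $|t|\ge21$. Define

$$\begin{array}{lll}\text{fine }h:&\zeta_h(\xi)=h\,\omega(\xi/h),&b_h(\xi)=\lambda|\zeta_h(\xi)|,\\ \text{coarse }h:&\zeta_h(\xi)=\xi,&b_h(\xi)=\lambda\sqrt{\xi^2+h^2}.\end{array}$$

All these functions are smooth. Let $y^i$ be the point with components $\zeta_{h_i}(x_j)$. For a fine step, the small components of $x$ are thus fixed to zero.

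Put $\sigma_i=-1$ if $h_i$ is fine and $g_i<0$, and $\sigma_i=1$ otherwise. With $e_i$ the $i$th unit vector, set

$$D_i=\sigma_i\frac{f(y^i+\sigma_ih_ie_i)-f(y^i)}{h_i},\qquad z_i=m_p(x_i,D_i),$$

$$u_i=\begin{cases}\sigma_iD_i-\lambda+Mn\,(50+\sigma_ix_i)_+^3&\text{if }h_i\text{ is fine},\\ D_i+\lambda&\text{if }h_i\text{ is coarse}.\end{cases}$$

**The approximation.** Fix a smooth convex function $\phi$ such that $\phi=0$ on $(-\infty,-11]$, $0\le\phi'\le1/4$, $\phi''$ is bounded, and $\phi''(u)\ge1/(C(1+u^2))$ for $u\ge-10$. Define

$$\begin{aligned}T&=f(z)+\sum_i\big[m(x_i,D_i)-D_iz_i\big],\\ B&=\frac1n\sum_i\Big[f(y^i)+\sum_jb_{h_i}(x_j)+\phi(u_i)\Big],\\ Q&=(1-\theta)T+\theta B-\tfrac12 .\end{aligned}$$

We take $\tau=\gamma n^{-3}$ and $\theta=\gamma n^{-4}$, where $\gamma$ is a small absolute constant. The constants are chosen in the order $M,\gamma,K$. The term $T$ provides accuracy, and $B$ supplies the curvature that $T$ lacks.

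**Proposition 3.** *The function $Q$ is $C^2$ on $\Omega$, and $|Q-E_1|\le\epsilon:=1/(100n^2)$. If $|g_i|<\lambda-2\Lambda$, then $z_i=0$, and $Q(x)$ is unchanged when $D_i$ is replaced by $g_i$.*

*Proof.* The points $y^i$ and $y^i+\sigma_ih_ie_i$ lie within $C\sqrt n$ of $x$. Hence $|D_i-g_i|\le CL\sqrt n\le1/2$. By (9), $z$ also lies within $C\sqrt n$ of $x$, so

$$\pi_i:=g_i(z)-D_i=O(L\sqrt n). \tag{11}$$

Let $h_i$ be fine. Then $\sigma_ix_i\le5$ by (7), so $u_i\le|g_i|-\lambda+\frac12+55^3Mn$. If $|g_i|<\lambda-\Lambda/4$, it follows that $u_i<-11$. Together with (10), this shows that $z_i=0$ and that $Q$ involves neither $D_i$ nor $\sigma_i$.

Since $\lambda>\Lambda/2$, this case covers a neighborhood of every point where $\sigma_i$ changes. Hence $Q$ is $C^2$. The inequality $|g_i|<\lambda-2\Lambda$ forces $h_i$ to be fine, which proves the last assertion.

At all evaluation points, $f$ differs from its linearization at $x$ by $O(nL)$. Moreover,

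$$m_0(x_i,D_i)-m_0(x_i,g_i)=(D_i-g_i)(z_i+O(1)).$$

By (8) and (9), we obtain $T=E_1+\frac12+O(n\tau+n^{3/2}L)$.

We next check that $g_j\zeta_h(x_j)+b_h(x_j)=m_0(x_j,g_j)+O(n)$. For coarse $h$, this follows from $\lambda+|g_j|=O(n)$. For fine $h$ and $|x_j|\ge10$, it follows from (7). For fine $h$ and $|x_j|<10$, the left side is zero, and $m_0(x_j,g_j)=O(1)$ by the subgradient bound preceding (7).

Since also $\phi(u_i)=O(n)$, we get $B=E_1+O(n^2)$. Thus $|Q-E_1|\le C(n\tau+n^2\theta+n^{3/2}L)\le\epsilon$. □

**Proposition 4.** *On $\Omega$ we have $\nabla^2Q\succeq0$. Moreover, $\|\nabla Q\|_2$ and $\|\nabla^2Q\|_2$ are bounded by a polynomial in $n$ that does not depend on $f$ or $\lambda$.*

*Proof.* Dots denote derivatives along a line with direction $v$. Call $i$ *live* if $h_i$ is coarse or $|g_i|>\lambda-9$. For live $i$ we have $-10\le u_i\le Cn$, so

$$\phi'(u_i)\ge\phi'(-10)>0,\qquad \phi''(u_i)\ge1/(Cn^2).$$

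Let $\kappa_i,\kappa_i'\ge0$ be the values on $\dot y^i$ of the Hessian forms of $f$ at $y^i$ and at $y^i+\sigma_ih_ie_i$. Put $w_j=(50-|x_j|)_+$ and

$$W=\sum_{j\text{ live}}w_jv_j^2,\qquad \Sigma=\bar\lambda W+\sum_{i\text{ live}}\big(\kappa_i+\kappa_i'+\dot D_i^2\big).$$

If $\zeta_h''(x_j)\ne0$, then $h$ is fine, $\bar\lambda=1$ and $10\le|x_j|\le42$. In that case $j$ is live by (7). Thus $\|\ddot y^i\|_1\le C\bar\lambda W$, and

$$\sigma_ih_i\ddot D_i=\kappa_i'-\kappa_i+O(L\sqrt n\,\bar\lambda W). \tag{12}$$

*Curvature of $B$.* There is a constant $C_1\ge1$, depending only on $\omega$ and $\phi$, with the following properties.

- If $h_i$ is fine, the second derivative of $f(y^i)+\sum_jb_{h_i}(x_j)$ is at least $\kappa_i-C_1W$. Indeed, the coefficient of $\zeta_{h_i}''(x_j)v_j^2$ is $g_j(y^i)+\lambda\operatorname{sign}x_j$, which has modulus at most 7 by (7).
- If $h_i$ is coarse, the same second derivative is at least $\kappa_i+\lambda W/C_1$.
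- If $h_i$ is fine and $i$ is live, the cubic term contributes at least $Mn\,w_iv_i^2/C_1$ to $\phi'(u_i)\ddot u_i$. For the other fine indices its contribution is nonnegative.

Choose $M=2C_1^2$, and average over $i$ the terms involving $W$ or $w_iv_i^2$. If all steps are coarse, the average is at least $\lambda W/C_1$. Otherwise $\lambda\ge Mn$, and the average is at least $(M/C_1-C_1)W=C_1W$.

The remaining terms are $\phi''(u_i)\dot u_i^2$ and $\phi'(u_i)\sigma_i\ddot D_i$. Since $\phi'/h_i\le1/2$, (12) shows that the latter removes at most half of $\kappa_i$. Therefore

$$\ddot B\ge\frac{\bar\lambda W}{C}+\frac1{Cn^3}\sum_{i\text{ live}}\big(\kappa_i+\kappa_i'+\dot u_i^2\big).$$

For fine $h_i$ we have $(50+\sigma_ix_i)_+\le2w_i$. Hence $\dot D_i^2\le2\dot u_i^2+Cn^2\bar\lambda w_iv_i^2$ for every live $i$, and

$$\ddot B\ge\Sigma/(Cn^3). \tag{13}$$

*Curvature of $T$.* Since $z_i=m_p$, we have $\dot T=\sum_i(\pi_i\dot z_i+m_\xi v_i)$ and $\dot z_i=m_{\xi p}v_i+m_{pp}\dot D_i$. The mixed terms cancel in the next differentiation:

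$$\ddot T=\dot z^T\nabla^2f(z)\dot z+\sum_i\big(m_{\xi\xi}v_i^2-m_{pp}\dot D_i^2\big)+\sum_i\pi_i\ddot z_i\ \ge\ \sum_i\pi_i\ddot z_i .$$

By (10), $\ddot z_i=0$ unless $i$ is live. For live $i$, (9) gives

$$|\ddot z_i|\le|\ddot D_i|+C\tau^{-2}\big(\bar\lambda w_iv_i^2+\dot D_i^2\big).$$

With (11) and (12), we get $\ddot T\ge-CL\sqrt n\,\tau^{-2}\Sigma$. Combining this with (13),

$$\ddot Q\ge\Big(\frac{\gamma}{Cn^7}-\frac{C}{K\gamma^2n^{15/2}}\Big)\Sigma\ge0$$

when $K$ is large.

*Upper bounds.* In the first and second derivatives of $Q$, the possibly large quantities $g$ and $\lambda$ occur only through $\pi_i$, through differences of nearby gradients, and through the expressions

$$g_j(y^i)\,\zeta_{h_i}^{(k)}(x_j)+b_{h_i}^{(k)}(x_j),\qquad k=1,2.$$

These are $O(n)$ by (7). All other factors are polynomially bounded by (9) and the definitions. □

### 3.3 The penalty function

For $k\in\mathbb Z$, let

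$$\eta_k=2^{k/n},\qquad h_i^k=2^{\lfloor(k+i-1)/n\rfloor}.$$

Let $Q_k(x)=\eta_k^2Q(x/\eta_k)$, where $Q$ is built for the loss $f(\eta_k\,\cdot)/\eta_k^2$, the parameter $\lambda/\eta_k$ and the steps $h_i^k/\eta_k\in[1/2,2]$. On $\{\rho<3\eta_k\}$, the function $Q_k$ is $C^2$ and locally convex, and

$$|Q_k-E_{\eta_k}|\le\epsilon\eta_k^2. \tag{14}$$

In the original coordinates, the two points that define $D_i$ depend on $k$ only through $h_i^k$. Exactly one step changes from $k$ to $k+1$, so consecutive approximations share almost all their evaluations.

**Algorithm 1** Variable fixing evaluation of $P(x)$

> **Require:** a point $x\in\mathbb R^n$.
>
> **Step 1.** Compute $g(x)$, $\rho(x)$ and $S(x)$. If $\rho(x)=0$, return $F(x)$.
>
> **Step 2.** Find $k$ such that $\eta_k\le\rho(x)<\eta_{k+1}$.
>
> **Step 3.** Compute $Q_k(x)$ and $Q_{k+1}(x)$. Use finite differences for $i\in S(x)$, and the gradient component in place of $D_i$ for the other indices.
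>
> **Step 4.** Return $Q_k(x)\vee_wQ_{k+1}(x)$, where $w=\epsilon\eta_{k+1}^2$.

We state the result in the original units.

**Theorem 2.** *Let $f\in\mathcal F_L$, $\lambda>0$ and $c=Kn^{14}L$. The function $P$ computed by Algorithm 1 has the following properties.*

*(i) $P$ is convex and differentiable. Its gradient is Lipschitz with constant $L$ times a fixed polynomial in $n$.*

*(ii) For every $x$, there is a point $\bar z$, computable from $x$ and $g(x)$, such that*

$$F(\bar z)+\frac c{40}\Delta(x)^2\ \le\ P(x)\ \le\ F(x)-\frac c{40}\Delta(x)^2 .$$

*In particular, $P$ is a reduced penalty function.*

*(iii) An evaluation uses one gradient and at most $|S(x)|+5$ values of $f$. Every solution $x^\star$ has a neighborhood on which $S(x)\subseteq\{i:|g_i(x^\star)|=\lambda\}$.*

*Proof.* We begin with (iii). By (6), $\eta_{k+1}\le2n\Delta(x)$. For large $K$, every $i\notin S(x)$ therefore satisfies $|g_i|<\lambda-2\Lambda\eta_{k+1}$. By Proposition 3, Step 3 computes $Q_k$ and $Q_{k+1}$ exactly.

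Their steps take only two values, so there are at most two points $y^i$. There are also at most $|S(x)|+1$ displaced points and two points $z$. The last assertion of (iii) follows from the continuity of $g$ and $\Delta$.

Property (ii) is clear at solutions, with $\bar z=x$. Elsewhere, (14) gives

$$E_{\eta_k}-0.01\,\eta_k^2\ \le\ P\ \le\ \max_{j=k,k+1}\big\{E_{\eta_j}+0.05\,\eta_j^2\big\}. \tag{15}$$

Taking $d=0$ in (5), we get $P(x)\le F(x)-0.45\,\eta_k^2$. Now let $\bar z=x+d^{\eta_k}$. Since $L\le1$ and $\|d^{\eta_k}\|_1\ge\rho\ge\eta_k$, we have $E_{\eta_k}\ge F(\bar z)+\frac12\eta_k^2$. Both inequalities in (ii) follow from $\eta_k\ge\rho/2\ge\Delta/4$.

We turn to (i). We have $\eta_{k+1}-\eta_k\ge\eta_{k+1}/(2n)$. Suppose that $\rho(x)$ equals one of these two numbers. By (6) and (14), the corresponding approximation exceeds the other one by at least $(12.5-2)\epsilon\eta_{k+1}^2$, which is more than $w$.

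Hence $P=Q_k$ in a full neighborhood of any point with $\rho=\eta_k$. So $P$ is $C^2$ and locally convex outside the solution set. Its Hessian there is polynomially bounded. Indeed, this holds for $\nabla^2Q_k$ and $\nabla Q_k/\eta_k$ by Proposition 4, and the smooth maximum adds at most $C\|\nabla Q_k-\nabla Q_{k+1}\|_2^2/w$.

If $x^\star$ is a solution, take $d=x^\star-x$ in (5). By (15),

$$0\le P(x)-F(x^\star)\le\tfrac12\|x-x^\star\|_2^2+\|x-x^\star\|_1^2 .$$

Thus $P$ is differentiable at $x^\star$, with zero gradient.

A line that meets the solution set meets it in a closed interval, on which $P$ is minimal. On each remaining ray, $P$ is convex and has its minimum at the endpoint. Hence $P$ is convex on every line. Being convex and differentiable, it is $C^1$, and the Hessian bound on the rays gives the Lipschitz estimate. □

By the chain rule, $\nabla P(x)$ is obtained from the gradients of $f$ at the same evaluation points.

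## 4 Optimality of the variable fixing rule

**Definition 3.** *A scheme is local if, for every $G$, there is an $R$ such that all calls lie within distance $R$ of $x$ whenever $\|\nabla f\|_2\le G$ on $\mathbb R^n$.*

Algorithm 1 is local, since its calls lie within $Cn^{3/2}\Delta(x)$ of $x$. It pays for every index of $S(x)$, including those with $x_i=0$. We show that no local scheme can avoid this.

Fix $3\le s\le n$ and a local scheme, with calls of order $r$, that computes a reduced penalty function for every $C^\infty$ loss in $\mathcal F_L$. Our losses depend only on the first $s$ variables, written $(t,u,v)\in\mathbb R^{s-2}\times\mathbb R\times\mathbb R$. We set the other variables to zero and omit them.

Let $e$ be the vector of ones. Write $P[\psi]$ for the output of the scheme on the loss $\psi-\lambda(e^Tt+u+v)$. On the nonnegative orthant,

$$\inf\psi\le P[\psi]\le\psi .$$

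Let $R$ be a locality radius valid whenever $\|\nabla\psi\|_2\le2$. Constants may now depend on all the fixed data.

Let $\mathcal C$ be the set of convex $C^\infty$ functions of $y=(t,u)$ that are bounded below, with gradient norm at most 1 and Hessian at most $\frac L2I$. For $\psi\in\mathcal C$ and $y\ge0$, the function $v\mapsto P[\psi](y,v)$ is convex and bounded on $v\ge0$. It therefore decreases to a limit $V(\psi,y)$, which is convex in $y$.

**Proposition 5.** *Let $\chi,\psi\in\mathcal C$, $y\ge0$ and $\kappa\ge0$. If $\chi\le\psi+\kappa$ within distance $R$ of $y$, then $V(\chi,y)\le V(\psi,y)+\kappa$.*

*Proof.* First suppose that $\|\nabla\chi-\nabla\psi\|_2\le\delta$ everywhere, with $0<\delta\le1$. Let $H$ bound $\kappa$, $|\chi(y)-\psi(y)|$ and $\chi(y)-\inf\chi$. Given $v>0$, put

$$w=4\delta^2\|\varrho''\|_\infty/L,\qquad \Gamma=2R+(2H+R+2w)/\delta^2,\qquad v_1=v+\Gamma,$$

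$$\Theta(y',v')=\psi(y')+\kappa+w+\delta^2(v'-v_1+R).$$

The functions $\chi\vee_w\Theta$ and $\psi\vee_w\Theta$ belong to $\mathcal F_L$ and have gradient norm at most 2. Both equal $\Theta$ within distance $R$ of $(y,v_1)$. The scheme therefore returns the same value $\beta$ for both at that point.

The first function equals $\chi$ within distance $R$ of $(y,0)$ and of $(y,v)$. Convexity gives

$$\beta\ge P[\chi](y,v)-\Gamma H/v.$$

The second equals $\psi$ within distance $R$ of $(y,v_2)$, where $v_2=v_1-2R-(\kappa+2w)/\delta^2\ge v$. Its penalty function has slope at most $\delta^2$ in the last variable, because it is a convex minorant of a function with that asymptotic slope. Hence

$$\beta\le P[\psi](y,v)+\kappa+2w+2R\delta^2.$$

Together, these give

$$P[\chi](y,v)\le P[\psi](y,v)+\kappa+C\delta^2+\Gamma H/v. \tag{16}$$

Let $v\to\infty$. For general $\chi$ and $\psi$, apply the result to $N$ equal parts of the segment joining them. The total error is $O(1/N)$, and we let $N\to\infty$. □

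Let $q=s-3$, and let $\mathcal P$ be the space of polynomials in $t$ of degree at most $2rq+1$, with a Euclidean norm. Let $\mathcal K=\{\|t\|_2\le R\}$, and let $\vartheta$ be a smooth compactly supported function equal to 1 near $\mathcal K$. Put

$$\psi_a(t)=\epsilon_0\sqrt{1+\|t\|_2^2}+\vartheta(t)a(t),\qquad a\in\mathcal P .$$

Choose $\epsilon_0>0$ and an open ball $\mathcal B\subset\mathcal P$ centered at zero, both small. Then, for $a\in\mathcal B$, the function $\psi_a$ is convex, and uniformly strongly convex on the support of $\vartheta$. It also satisfies $\|\nabla\psi_a\|_2\le\min\{1/2,\lambda\}$ and $\nabla^2\psi_a\preceq\frac L4I$.

The function $u\mapsto V(\psi_a,(0,u))$ is convex and bounded on $u\ge0$. It decreases to a limit, which we call $U(a)$.

**Proposition 6.** *The function $U$ has the following properties on $\mathcal B$.*

*(a) $U(b)\le U(a)+\max_{\mathcal K}(b-a)_+$.*

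*(b) $U(a)\le\psi_a(0)$, with equality if and only if $\nabla a(0)\ge0$.*

*(c) There are points $x^k=(0,u_k,v_k)$, with $u_k,v_k>0$, such that $P[\psi_a](x^k)\to U(a)$ uniformly in $a$.*

*(d) $U$ is semiconvex, that is, $U+C\|\cdot\|^2$ is convex for some $C$.*

*Proof.* Property (a) follows from Proposition 5. For $u,v>0$, the point $(0,u,v)$ is a solution exactly when $\nabla a(0)\ge0$. Both limits defining $U$ are nonincreasing, so (b) follows from Definition 2.

Inequality (16), applied with a finite net of $\mathcal B$, shows that the limit in $v$ is uniform in $a$. The limit in $u$ is uniform because the functions of $a$ involved are equi-Lipschitz by Proposition 5. This proves (c).

For (d), suppose that $a\pm2b\in\mathcal B$. Take a smooth function $\alpha$ with $|\alpha|\le2$ and compactly supported derivative, such that $\alpha(\xi)=\xi$ on $[-3/2,3/2]$. By strong convexity on the support of $\vartheta$, the function $\psi_{a+\alpha(\xi)b}(t)+\beta(\xi)$ is jointly convex provided that

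$$\beta''\ge C\big(\|b\|\,|\alpha''|+\|b\|^2\alpha'^2\big).$$

Choose such a $\beta$ that is smooth and even, has bounded first and second derivatives, and equals $C\|b\|^2\xi^2$ on $[-1,1]$. Substituting $\xi=u/N-2$ gives a function $\Xi$, which lies in $\mathcal C$ for large $N$.

For $j=1,2,3$, within distance $R$ of $(0,jN)$, we have $\Xi=\psi_{a+(j-2)b}+\beta(j-2)+O(1/N)$. Use Proposition 5 and the convexity of $V(\Xi,\cdot)$, and let $N\to\infty$. We obtain

$$U(a)\le\tfrac12\big(U(a-b)+U(a+b)\big)+C\|b\|^2 .$$

Since $U$ is continuous, (d) follows. □

We use two standard facts about semiconvex functions.

- *Alexandrov's theorem* [13, Theorem 13.51]. At almost every $a$ there is a symmetric Hessian $H_a$ such that $\nabla U(a')=\nabla U(a)+H_a(a'-a)+o(\|a'-a\|)$ over points of differentiability.
- *Jensen's lemma* [2, Lemma A.3]. In any neighborhood of a strict local maximizer, the points that are local maximizers after some linear perturbation form a set of positive measure.

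**Proposition 7.** *Suppose that the scheme makes at most $q$ calls on $\psi_a$ at $x^k$, for all $a\in\mathcal B$ and all $k$. Then every set $\mathcal G\subseteq\mathcal B$ of positive measure contains a point $a$ such that $H_a[l,l]=0$ for some nonzero linear polynomial $l(t)=p^Tt$.*

*Proof.* We may assume that every run makes exactly $q$ calls. Their $t$-components $t_1^k,\dots,t_q^k$ lie in $\mathcal K$. Let $\mathcal P_j^k\subseteq\mathcal P$ consist of the multiples of $\prod_{i\le j}\|t-t_i^k\|_2^{2r}$. Adding an element of $\mathcal P_j^k$ to $a$ does not change the first $j$ answers. When $t_i^k\to t_i$, these spaces converge to the analogous spaces $\mathcal P_j$.

*The derivative is atomic.* Let $U$ be differentiable at $a$. By (a), its derivative is nonnegative on polynomials that are nonnegative on $\mathcal K$. It is therefore represented by a nonnegative measure $\nu_a$ on $\mathcal K$.

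Run the scheme on $a$ and pass to a subsequence along which the calls converge. By (c), $U$ is constant on $(a+\mathcal P_q)\cap\mathcal B$. Hence every representing measure is supported on $\{t_1,\dots,t_q\}$, and it is unique by interpolation.

It follows that $\nu_a$ is weakly continuous on the set of differentiability points. Let $\mathcal E(t,\delta)$ be the relatively closed subset on which $\nu_a$ has no mass in $\{t':0<\|t'-t\|_2<\delta\}$. For each $t$, countably many of these sets cover all differentiability points.

*Choice of $a$.* Let $\mathcal A_0=\mathcal A_0^k=\mathcal P$, and let $\mathcal G_0$ be the set of points of $\mathcal G$ where $H_a$ exists. Suppose that we have:

- cosets $\mathcal A_{j-1}^k$ of $\mathcal P_{j-1}^k$ on which the first $j-1$ answers are constant, converging to a coset $\mathcal A_{j-1}$ of $\mathcal P_{j-1}$;
- a set $\mathcal G_{j-1}$ of positive measure in $\mathcal A_{j-1}$.

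Then $t_j^k$ is determined, and along a subsequence it converges to some $t_j$. Almost every point of $\mathcal G_{j-1}$ is a density point, within $\mathcal A_{j-1}$, of some $\mathcal E(t_j,\delta)$. By Fubini's theorem, such points form a set $\mathcal G_j$ of positive measure in some coset $\mathcal A_j\subseteq\mathcal A_{j-1}$ of $\mathcal P_j$. Choose cosets $\mathcal A_j^k\subseteq\mathcal A_{j-1}^k$ of $\mathcal P_j^k$ that converge to it.

After $q$ steps, take $a\in\mathcal G_q$. By (c), $U$ is constant on $\mathcal A_q\cap\mathcal B$, so $\nu_a$ is supported on $\{t_1,\dots,t_q\}$.

*The Hessian at $a$.* Let $J$ index the first occurrences of these points, and put $\Pi=\prod_{j\in J}\|t-t_j\|_2^2$. Since $\nu_{a'}(\Pi)\ge0=\nu_a(\Pi)$, Alexandrov's expansion gives

$$\nu_{a'}(\Pi)=o(\|a'-a\|). \tag{17}$$

As $q<s-2$, some nonzero linear polynomial $l$ vanishes at all the $t_j$. For $j\in J$, put

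$$l_j(t)=l(t)\prod_{i:\,t_i\ne t_j}\frac{\|t-t_i\|_2^{2r}}{\|t_j-t_i\|_2^{2r}},\qquad l_0=l-\sum_{j\in J}l_j .$$

The polynomial $l_0$ vanishes to second order at every $t_j$. Hence $|l_0|\le C\Pi$ on $\mathcal K$, and (17) gives $H_a[\cdot,l_0]=0$.

Now fix $j\in J$ and the corresponding $\delta$. We have $|l_j|\le C\Pi$ on $\mathcal K$ outside the punctured $\delta$-ball around $t_j$. Thus $\nu_{a'}(l_j)=o(\|a'-a\|)$ for $a'\in\mathcal E(t_j,\delta)$. This set has density one at $a$ within $\mathcal A_{j-1}$, so $H_a[b,l_j]=0$ for all $b\in\mathcal P_{j-1}$.

For $i\in J$ with $i\ge j$, we have $l_i\in\mathcal P_{j-1}$. By symmetry, all the numbers $H_a[l_i,l_j]$ vanish, and so $H_a[l,l]=0$. □

**Theorem 3.** *Let $3\le s\le n$ and $\varepsilon>0$. Consider a local scheme, with calls of any fixed order, that computes a reduced penalty function for every $C^\infty$ loss in $\mathcal F_L$. Then there are such a loss and a point $x$ with two nonzero components, $\Delta(x)\le\varepsilon$ and $|S(x)|\le s$, at which the scheme makes at least $s-2$ calls.*

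*Proof.* For the loss built from $\psi_a$, we have $\Delta(x^k)\le\|\nabla a(0)\|_\infty/c$, and the last $n-s$ gradient components vanish. If $\mathcal B$ is small enough, all the points $x^k$ therefore satisfy the stated conditions. Suppose that the scheme never makes more than $s-3$ calls at these points.

Fix a small $a_0$ with $\nabla a_0(0)=0$, and put

$$\Upsilon(p)=U(a_0+p^Tt)-\psi_{a_0}(0).$$

By (b), $\Upsilon\le0$, with equality exactly when $p\ge0$. Fix a small sphere around zero. By compactness, for small $\epsilon_1>0$ and then small $\epsilon_2>0$, the function

$$\Upsilon(p)-\epsilon_1e^Tp+2\epsilon_2\|p\|_2^2$$

is negative on this sphere. It vanishes at zero, so it has an interior maximizer $\hat p$. Subtracting $\epsilon_2\|p-\hat p\|_2^2$ makes this maximum strict. By Jensen's lemma, $\nabla^2\Upsilon\preceq-2\epsilon_2I$ on a set of positive measure.

Integrating over $a_0$, we find a set of positive measure in $\mathcal B$ on which $H_a$ is negative definite on the linear polynomials. This contradicts Proposition 7. □

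## 5 Conclusions

The convex penalty function of [12] has two forms, and they behave differently beyond least-squares. The two-block form cannot be computed by any deterministic scheme with finitely many calls. The reduced form can be replaced by a convex function with Lipschitz gradient that costs at most $|S(x)|+6$ calls. Among local schemes, this is within eight calls of the best worst-case bound in terms of $|S(x)|$.

The construction settles a question of existence and oracle cost, and we do not propose it as a practical solver. The factor $n^{14}$ in the penalty parameter has not been optimized, and we do not know whether some dependence on $n$ is necessary. Theorem 3 uses both locality and the strict inequality $P<F$ at nonoptimal points, and we make no claim without these assumptions. Finally, both lower bounds concern losses given by an oracle, so they do not restrict constructions that exploit an explicit formula for $f$.
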